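\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pros}[theo]{Proposition}
\newtheorem{lema}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title{\bf An Empirical Kendall Theorem and its Application to Certifying the Convergence of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantitative versions of Kendall's theorem bound the convergence of a Markov chain through a few constants, so they describe the slowest chain with these constants. We show that the regeneration times of a single run give confidence bounds which adapt to the chain at hand. Consider a positive Harris chain with a one-step small set, observable regenerations and known mean tour length $\mu$. Put $\ell=\log(e\mu)$. Let $t$ be the mixing time from the regeneration measure plus the stationary waiting time for a regeneration, both at accuracy $\va/4$. Without a drift condition, reversibility or an aperiodicity constant, a stopping rule certifies accuracy $\va$, at any fixed confidence, after $O(t\ell)$ steps. We also determine how the best certifiable bound depends on the length of the run, outside a window of polylogarithmic width. Under a geometric drift condition $\mu$ need not be known. The relaxation time, taken to be at least a tail scale computed from the drift, is then certified up to a universal factor by a run $O(\ell)$ times as long. Among methods based on regeneration times, this last factor $\ell$ is optimal in the worst case, and the stopping rule is optimal up to a factor of order $\log(e\ell)$.
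\end{abstract}

\section{Introduction}\label{s1}

Let $(X_n)_{n\gs0}$ be a positive Harris recurrent Markov chain on a countably generated space $(\mathcal S,\mathcal B)$, with kernel $P$ and invariant probability $\pi$. The distance between two probability measures is $\|\alpha-\alpha'\|=\sup_{B\in\mathcal B}|\alpha(B)-\alpha'(B)|$. For an aperiodic chain $\|P^n(x,\cdot)-\pi\|\to0$. Anyone who simulates the chain needs a value of $n$ for which this distance is small, together with a guarantee. Such guarantees usually rest on the following conditions.
\begin{enumerate}
\item \textit{Minorization condition.} $P(x,\cdot)\gs\bar b\,\nu$ for $x\in C$, where $\bar b>0$, $\nu$ is a probability measure and $\pi(C)>0$.
\item \textit{Drift condition.} For some $V:\mathcal S\to[1,\infty)$, $\lambda\in(0,1)$ and $K<\infty$ we have $PV\ls\lambda V$ off $C$ and $PV\ls K$ on $C$.
\item \textit{Strong aperiodicity.} $\nu(C)>0$.
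\end{enumerate}
The first condition cuts the path into independent tours of mean length $\mu=1/(\bar b\pi(C))$. The second gives the tour length an exponential moment, and the third rules out periodicity. Kendall's theorem \cite{Ken} then yields geometric convergence. It was made quantitative by Meyn and Tweedie \cite{MT} and by Baxendale \cite{Bax}. Bednorz \cite{Bed} sharpened it by treating $\pi(C)$ as a known parameter. Later work includes \cite{Jer} and \cite{HL}.

A bound which depends only on the constants in these conditions must hold for the slowest chain that has them \cite{QH}. This chain can be an almost deterministic cycle. As a result, any such bound can overestimate the relaxation time by a factor of order $\mu^2$, even when $C$ is an atom and $\pi(C)$ is known (see Appendix B).

We keep Bednorz's parameter $\pi(C)$, drop conditions 2 and 3, and use the tour lengths which the simulation produces anyway. Let $\ell=\log(e\mu)$, and let $t$ be the time the chain needs both to mix and to regenerate, at an accuracy somewhat finer than the one to be certified. For fixed accuracy and confidence we prove the following.
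\begin{itemize}
\item A stopping rule detects convergence by time $O(t\ell)$ (Theorem \ref{stop}).
\item A run of mean length $Jt$, with $J$ above a constant, certifies the bound $O(t)\mu^{O(1/J)}$ if $J\ls\ell/\log(e\ell)$. It certifies $O(t)(1+\ell/\log J)$ if $J$ exceeds a constant times $\ell^2$ (Theorem \ref{trade}).
\item Under condition 2, and with $\pi(C)$ unknown, the geometric rate is certified up to a universal factor after $O(\ell)$ relaxation times. Here the relaxation time is taken to be at least a tail scale $T$ computed from the drift (Theorem \ref{rate}).
\end{itemize}
For methods that use only the tour lengths, the second and third statements are of optimal order in the worst case, and the first is optimal up to a factor of order $\log(e\ell)$ (Theorem \ref{lower}). Two limitations should be kept in mind. The benchmark $t$ includes the waiting time for a regeneration, so we do not remove the difficulty that regenerations can be rare. Also, the numerical constants are large and we have not optimized them.

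Regeneration was proposed as a diagnostic in \cite{MTY}, and simulation was used to estimate drift and minorization constants in \cite{CR}. Simulated couplings give valid upper bounds \cite{BJV}, whose quality depends on the coupling supplied. For finite state spaces there is a theory of estimating relaxation times from one trajectory \cite{HKS,WK}, with run lengths that grow like $1/\min_x\pi(x)$. See also \cite{WA} for the average mixing time and \cite{QHK} for trace-class kernels. Our bounds involve the state space only through $\mu$ and $t$.

Section \ref{s2} states the results for an atom, where they concern renewal sequences, and Section \ref{s3} states them for a general small set. The upper bounds are proved in Section \ref{s4}. Section \ref{s5} compares them with earlier bounds and proves their optimality. Section \ref{s6} transfers them to Markov chains. One arithmetic estimate is left to Appendix A, and Appendix B contains a toy example.

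\section{The atomic case}\label{s2}

Let $\bar b=1$ and start the chain in $C$. The times between visits to $C$ are independent copies $\tau_1,\tau_2,\dots$ of a variable $\tau$ with mean $\mu=1/\pi(C)$. We call them \emph{tours}, and we call $S_0=0$, $S_l=\tau_1+\dots+\tau_l$ the \emph{epochs}. In what follows the law $b=(b_n)_{n\gs1}$ of $\tau$ is an arbitrary law on the positive integers with finite mean $\mu$, and $\ell=\log(e\mu)$. Let $u_n$ be the probability that $n$ is an epoch, so $u_n=0$ for $n<0$. Put
$$
c_a=\P(\tau>a),\quad b(z)=\E z^{\tau},\quad c(z)=\sum_{a\gs0}c_az^a=\frac{1-b(z)}{1-z},\quad \varphi(\theta)=b(e^{i\theta}).
$$
The age $A_n=n-\max\{S_l:S_l\ls n\}$ is a Markov chain. It satisfies $\P(A_n=a)=c_au_{n-a}$ and has the invariant law $(c_a/\mu)_{a\gs0}$. Its distance from equilibrium is the nonincreasing function
\begin{equation}\label{dn}
d(n)=\sum_{a\gs0}c_a(\mu^{-1}-u_{n-a})_+=1-\sum_{a\gs0}c_a\min\{u_{n-a},\mu^{-1}\}.
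\end{equation}
Every chain with tour law $b$ satisfies $\|\nu P^n-\pi\|\ls d(n)$ (Proposition \ref{transfer}), and the age chain is itself such a chain. So the quantity to be bounded is
$$
t_b(\va)=\min\{n\gs1:\ d(n)\ls\va\},\qquad\min\emptyset=\infty .
$$
Throughout we fix $\va,\delta\in(0,1/4]$. Unless stated otherwise, $M,M_0,M_1,\dots$ are constants that depend only on $\va$ and $\delta$, and $M$ may change from line to line.

\begin{theo}\label{stop}
Given $\mu$, there is a stopping time $\hat t$, for the filtration generated by the epochs up to the current time, such that for every law $b$ with mean $\mu$
$$
\P\big(t_b(\va)\ls\hat t\ls M\ell\,t_b(\va/2)\big)\gs1-\delta .
$$
\end{theo}

Periodic laws are allowed. For them $t_b(\va)=\infty$, and with probability at least $1-\delta$ the rule never stops. Next we ask what a run with a prescribed number of tours can certify.

\begin{defi}
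A possibly randomized function $\hat t\in[0,\infty]$ of $\tau_1,\dots,\tau_N$ is an \emph{honest bound} if $\P(\hat t\gs t_b(\va))\gs1-\delta$ for every law $b$ with the given mean $\mu$.
\end{defi}

\begin{theo}\label{trade}
Given $\mu$ and $N$, there is an honest bound $\hat t$ with the following properties. Let $b$ have mean $\mu$, let $t\gs t_b(\va/2)$ be an integer and put $J=N\mu/t$.
\begin{enumerate}
\item If $J\gs M$, then $\hat t\ls Mt\,\ell J^3\mu^{M/J}$ with probability at least $1-\delta$.
\item If $J\gs M\ell$, then $\hat t\ls Mt\big(1+\ell/\log(J/\ell)\big)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theo}

The bound $\hat t$ does not use $t$ or $J$. Its second property comes from shuffling the tours. Remove the $i$th tour and put the other $N-1$ tours in a uniformly random order. Let $\hat u^{(i)}_m$ be the probability, given the data, that $m$ is one of their partial sums, the empty sum included. Define
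\begin{equation}\label{DN}
D_N(n)=1-\frac1N\sum_{i=1}^N\sum_{a=0}^{\tau_i-1}\min\{\hat u^{(i)}_{n-a},\mu^{-1}\}.
\end{equation}
This can be computed in time polynomial in $N$ and $n$, since $\hat u^{(i)}_m$ is the coefficient of $z^m$ in $N\int_0^1\prod_{l\ne i}(1-x+xz^{\tau_l})\,dx$.

\begin{theo}\label{shuffle}
For all $N\gs1$ and $n\gs0$ we have $0\ls D_N(n)\ls1$ and $\E D_N(n)\gs d(n)$. Moreover, for each $\eta\in(0,1)$ there is $M_1\gs1$, depending only on $\eta$, with the following property. If $t,j$ are positive integers with
$$
d(t)\ls1/8,\qquad n\gs M_1jt,\qquad N\mu\gs M_1\mu^{1/j}n,
$$
then $\E D_N(n)\ls d(n)+\eta$.
\end{theo}

We now turn to the geometric rate. Let $r_*$ be the radius of convergence of $\sum_{n\gs0}(u_n-\mu^{-1})z^n$. Kendall's theorem says that $r_*>1$ when $b$ is aperiodic and has an exponential moment. We express the moment condition through a known number $T\gs1$ such that
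\begin{equation}\label{tail}
c(e^{1/T})\ls2c(1),
\end{equation}
and we put $\Theta=\max\{T,1/\log r_*\}$.

\begin{theo}\label{rate}
There is a function $\hat\Theta\in[4T,\infty]$ of $\tau_1,\dots,\tau_N$, $T$ and $\delta$, which does not use $\mu$, such that for every law $b$ satisfying (\ref{tail}) the following hold.
\begin{enumerate}
\item With probability at least $1-\delta$, either $\hat\Theta=\infty$, or $r_*>e^{1/\hat\Theta}$ and
$$
\sup_{|z|=e^{1/\hat\Theta}}\Big|\sum_{n\gs0}(u_n-\mu^{-1})z^n\Big|\ls\frac{3\hat\Theta}{\mu}.
$$
\item If $N\mu\gs M\ell\,\Theta$, then $\hat\Theta\ls2^{27}\Theta$ with probability at least $1-\delta$.
\end{enumerate}
\end{theo}

The last theorem of this section gives the lower bounds.

\begin{theo}\label{lower}
Let $\mu$ be an odd prime and let $t\gs M\mu$ be an integer. There is a law $b$ with mean $\mu$ which satisfies (\ref{tail}) with $T=3\mu$, for which $t_b(\va)$, $t_b(\va/2)$ and $\Theta$ all lie in $[t/M,t]$, and under which each inequality below has probability at least $1/2$. In the first two, $N$ is arbitrary subject to $J=N\mu/t\gs1$.
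\begin{enumerate}
\item Every honest bound based on $N$ tours satisfies
$$
\hat t\gs\frac tM\max\Big\{\mu^{1/(MJ)},\frac{\ell}{\log(2J)}\Big\}.
$$
\item Let $\hat\Theta$ be based on $N$ tours, with $\P(\hat\Theta\gs1/\log r_*)\gs3/4$ for all laws with mean $\mu$ satisfying (\ref{tail}) with $T=3\mu$. Then $\hat\Theta\gs t\mu^{1/(MJ)}/M$.
\item Let $\hat t$ be a stopping time which, under every law $b'$ with mean $\mu$, is at least $t_{b'}(\va)$ with probability at least $3/4$. Then $\hat t\gs t\ell/(M\log(e\ell))$.
\end{enumerate}
\end{theo}

\begin{rema}
Some information such as $\mu$ or $T$ is necessary, for the reason found by Bahadur and Savage \cite{BS}; compare \cite{AGT}. Replace $b$ by $(1-q)b+q\delta_H$, where $q\to0$ and $qH\to\infty$. The law of $N$ tours changes by at most $Nq$, while the mean tends to infinity, so that $d(n)\to1$ for each $n$. Hence a bound which is honest for all means at once is infinite with probability at least $1-\delta$ under every law.
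\end{rema}

\section{Non atomic case}\label{s3}

Assume condition 1 and use the split chain $(X_n,Y_n)$ of Nummelin \cite{Num}. Given $X_n$, the mark $Y_n$ equals $1$ with probability $\bar b1_C(X_n)$, and in that case $X_{n+1}$ is drawn from $\nu$. We call $n+1$ an epoch when $Y_n=1$, and we assume that the marks are observed; see \cite{MTY} for ways to generate them. Let $\tau$ be the first positive epoch. Started from $\nu$, the chain has independent tours distributed as $\tau$, with mean $\mu=1/(\bar b\pi(C))$. We apply the notation of Section \ref{s2} to them and define
\begin{align*}
t_{\rm mix}(\va)&=\min\{n\gs1:\|\nu P^n-\pi\|\ls\va\},\\
t_{\rm reg}(\va)&=\min\{m\gs1:\P_\pi(\tau>m)\ls\va\}.
\end{align*}
Another starting point costs only the wait for the first epoch, because $\|P^{n+m}(x,\cdot)-\pi\|\ls\P_x(\tau>m)+\|\nu P^n-\pi\|$.

\begin{pros}\label{transfer}
For $n,m\gs0$,
\begin{gather*}
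\max\{\|\nu P^n-\pi\|,\ \P_\pi(\tau>n+1)\}\ls d(n),\\
d(n+m)\ls\|\nu P^n-\pi\|+\P_\pi(\tau>m).
\end{gather*}
Hence $\max\{t_{\rm mix}(\va),t_{\rm reg}(\va)-1\}\ls t_b(\va)\ls t_{\rm mix}(\va/2)+t_{\rm reg}(\va/2)$.
\end{pros}

\begin{theo}\label{chain1}
Let a positive Harris chain satisfy condition 1, with $\bar b\pi(C)$ known, and start it from $\nu$. Put $t=t_{\rm mix}(\va/4)+t_{\rm reg}(\va/4)$. The stopping time of Theorem \ref{stop} satisfies
$$
\P\Big(t_{\rm mix}(\va)\ls\hat t\ls Mt\log\frac{e}{\bar b\pi(C)}\Big)\gs1-\delta .
$$
The bound of Theorem \ref{trade} is at least $t_{\rm mix}(\va)$ with probability at least $1-\delta$. If $t<\infty$, it satisfies both assertions of that theorem with this $t$.
\end{theo}

Now assume conditions 1--3. Let $\rho_V$ be the spectral radius of $P-1\otimes\pi$ on the space of functions bounded by a multiple of $V$. We use two facts from Baxendale \cite[Sections 1, 2 and 4]{Bax}. If $\bar b=1$, put $R=\lambda^{-1}$ and $L=K/\lambda$. If $\bar b<1$, put
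$$
\alpha_1=1+\frac{\log((K-\bar b)/(1-\bar b))}{\log\lambda^{-1}},\qquad\alpha_2=1+\frac{\log(K/\bar b)}{\log\lambda^{-1}},
$$
choose $1<R<\min\{\lambda^{-1},(1-\bar b)^{-1/\alpha_1}\}$, and put $L=\bar bR^{\alpha_2}/(1-(1-\bar b)R^{\alpha_1})$. Then
\begin{equation}\label{bax}
b(R)\ls L\qquad\mbox{and}\qquad r_*^{-1}\ls\rho_V\ls\max\{R^{-1},r_*^{-1}\}.
\end{equation}

\begin{theo}\label{chain2}
Assume conditions 1--3 with $\bar b,\lambda,K$ known; neither $\pi(C)$ nor $\nu(C)$ need be known. Let $\hat\Theta$ be the statistic of Theorem \ref{rate} with
$$
T=\max\Big\{1,\ \frac1{\log R},\ \frac{1}{\log R}\log_2\frac{\bar b(L-1)}{R-1}\Big\}.
$$
With probability at least $1-\delta$,
$$
\rho_V\ls e^{-1/\hat\Theta}\qquad\mbox{and}\qquad\|\nu P^n-\pi\|\ls4\hat\Theta e^{-n/\hat\Theta}\quad\mbox{for all }n\gs0 .
$$
Let $\Theta_V=\max\{T,1/\log\rho_V^{-1}\}$. If $N\mu\gs M\ell\,\Theta_V$, then $\hat\Theta\ls2^{27}\Theta_V$ with probability at least $1-\delta$.
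\end{theo}

\section{Proof of main results}\label{s4}

\subsection{Renewal estimates}

We have $\sum_ac_au_{n-a}=1$ for $n\gs0$. Summing over $n$ shows that for every set $I$ of $H$ consecutive integers and every real $h>0$
\begin{equation}\label{window}
\sum_{w\in I}u_w\ls\frac{H+\lceil h\rceil-1}{\sum_{a<h}c_a},\qquad\mbox{where}\quad\sum_{a<h}c_a\gs\E(\tau\wedge h).
\end{equation}
By (\ref{dn}),
\begin{equation}\label{trunc}
\E(\tau\wedge(t+1))=\sum_{a\ls t}c_a\gs(1-d(t))\mu .
\end{equation}
So if $t\gs1$ and $d(t)\ls1/8$, then
\begin{equation}\label{window2}
\mu\ls3t\qquad\mbox{and}\qquad\sum_{w\in I}u_w\ls\frac{8(H+t)}{7\mu}.
\end{equation}

\begin{lema}\label{exit}
Let $\Delta_k(\theta)=\max_{l\ls k}|e^{i\theta S_l}-1|$. For $k\gs1$ and $y>0$,
\begin{equation}\label{ex1}
\P(\Delta_k(\theta)\gs y)\ls\frac{2k|1-\varphi(\theta)|}{y^2},\qquad\P(\Delta_k(\theta)<1)\ls\frac4{k|1-\varphi(\theta)|}.
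\end{equation}
For $n\gs0$ and $e^{i\theta}\ne1$,
\begin{equation}\label{ex2}
1-2d(n)\ls|1-\varphi(\theta)|\Big(\sum_{m=0}^nu_m+\frac1{\mu|1-e^{i\theta}|}\Big).
\end{equation}
In particular, if $t\gs1$ and $d(t)\ls1/8$, then
\begin{equation}\label{ex3}
|1-\varphi(\theta)|\gs\frac{\mu}{6t+3/\theta}\qquad\mbox{for }0<\theta\ls\pi .
\end{equation}
\end{lema}

\begin{proof}
For a bounded stopping time $\sigma$ of the sequence of tours, telescoping gives
$$
1-\E e^{i\theta S_\sigma}=(1-\varphi(\theta))\,\E\sum_{0\ls l<\sigma}e^{i\theta S_l}.
$$
Let $\sigma$ be the minimum of $k$ and the first $l$ with $|e^{i\theta S_l}-1|\gs y$. The real part of the left side is at least $\frac12y^2\P(\Delta_k(\theta)\gs y)$, which proves the first bound. If $y=1$, each term of the sum has real part at least $1/2$. Thus $|1-\varphi(\theta)|\,\E\sigma\ls4$, which proves the second.

Now let $\sigma$ be the first $l$ with $S_l>n$, so that $\E\sigma=\sum_{m\ls n}u_m$. Given $A_n=a$, the variable $S_\sigma-n-1$ equals $w$ with probability $b_{a+w+1}/c_a$. This kernel preserves the law $(c_a/\mu)$. Hence $|\E e^{i\theta S_\sigma}|\ls2d(n)+|c(e^{i\theta})|/\mu$, and (\ref{ex2}) follows. For (\ref{ex3}) use $\sum_{m\ls t}u_m\ls4t/\mu$ and $|1-e^{i\theta}|\gs2\theta/\pi$.
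\end{proof}

The next lemma extracts from the mixing assumption a piece of the path whose length is well spread.

\begin{lema}\label{block}
Let $t\gs1$, $d(t)\ls1/8$ and $k=\lceil36t/\mu\rceil$, so that $k\ls40t/\mu$. Let $W=S_\kappa$, where $\kappa$ is uniform on $\{0,\dots,k-1\}$ and independent of the tours. With one more independent uniform variable one can define an event, called \emph{good}, of probability at least $1/40$, on which $t\ls W<4t$, and such that $\P(W=w\mid\mbox{good})\ls1/t$ for all $w$. Consequently
\begin{equation}\label{spread}
\E(u_{s-W}\mid\mbox{good})\ls6/\mu\qquad\mbox{for every integer }s.
\end{equation}
\end{lema}

\begin{proof}
Summing (\ref{dn}) over $t\ls n<5t$ and using (\ref{trunc}), we get
$$
\frac78\mu\sum_{t\ls w<4t}(\mu^{-1}-u_w)_+\ls\frac t2 .
$$
Hence $\sum_{t\ls w<4t}\min\{u_w,\mu^{-1}\}\gs2t/\mu$. Let $u'_w=k\P(W=w)$, the probability that $w\in\{S_0,\dots,S_{k-1}\}$. The number $U$ of epochs in $[0,4t)$ has $\E U\ls6t/\mu$ by (\ref{window2}). Restarting at $S_k$ gives
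$$
\sum_{w<4t}(u_w-u'_w)=\E(U-k)_+\ls\P(U>k)\,\E U\ls\frac{(\E U)^2}k\ls\frac t\mu .
$$
Thus $\sum_{t\ls w<4t}\min\{u'_w,\mu^{-1}\}\gs t/\mu$. When $W=w\in[t,4t)$, declare the outcome good with probability $\min\{1,1/(\mu u'_w)\}$. The stated bounds follow, and (\ref{spread}) follows from (\ref{window2}).
\end{proof}

A \emph{block} consists of $k$ tours, with $k$ as in Lemma \ref{block}, and of its own two auxiliary variables. We call $W$ its \emph{length}.

\subsection{Shuffling the tours}

Symmetrized estimators of renewal functions go back to Frees \cite{Fre}, and permutations of regenerative cycles were used for variance reduction in \cite{CN}. Here we need an error which is small compared with $1/\mu$, from a run that may contain far fewer than $\mu$ tours. This is possible because a few random numbers have many sums, as in \cite{ER}.

\begin{proof}[Proof of Theorem \ref{shuffle}]
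Put all $N$ tours in a random order. Given the data, the $i$th tour starts at time $m$ with probability $\hat u^{(i)}_m/N$. The events that the $i$th tour starts at $n-a$, for $i\ls N$ and $0\ls a<\tau_i$, are disjoint. Hence $0\ls D_N(n)\ls1$. Write $\hat u_m=\hat u_m^{(N)}$. Then
$$
\hat u_m=\P(m\in\{S_0,\dots,S_{N-1}\}\mid\mathcal M),
$$
where $\mathcal M$ is generated by the symmetric functions of $\tau_1,\dots,\tau_{N-1}$. Since $\tau_N$ is independent of $\mathcal M$,
\begin{equation}\label{ED}
\E D_N(n)=1-\sum_{a\gs0}c_a\E\min\{\hat u_{n-a},\mu^{-1}\}.
\end{equation}
As $\E\hat u_m\ls u_m$, Jensen's inequality gives $\E D_N(n)\gs d(n)$.

It suffices to prove the upper bound with $4\eta$ in place of $\eta$. Put
$$
r=\Big\lceil\frac{160j}{\eta}\Big\rceil,\quad k'=\Big\lceil\frac{2n}{\eta\mu}\Big\rceil,\quad x=\frac j{er}\mu^{-1/j},\quad G=\Big\lceil\frac{84}{x\eta^2}\Big\rceil .
$$
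If $M_1$ is large enough, then $n\gs20rt/\eta$ and $G(rk+k')\ls N-1$.

\smallskip\noindent\textit{Step 1: a smaller estimator.}
Let $B_1,\dots,B_r$ be independent blocks with total length $\Sigma$, and let $\Gamma$ be the event that at least $j$ of them are good. Let $B_0$ be a further list of $k'$ tours and let $Z$ be the set of its partial sums, including $0$. Define
$$
f_m(B_0,\dots,B_r)=1_\Gamma\,1_{\{m-\Sigma\in Z\}} .
$$
From disjoint sets of the first $N-1$ tours form $G$ copies of each of $B_0,\dots,B_r$. Let $F_m$ be the average of $f_m$ over the $G^{r+1}$ ways to choose one copy of each.

Fix one choice and the auxiliary variables. Concatenate the first $\kappa$ tours of each chosen block, followed by the chosen $B_0$. This is a deterministic list of distinct indices, and $f_m=1$ implies that $m$ is a partial sum of the corresponding tours. By exchangeability,
\begin{equation}\label{RB}
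\E(F_m\mid\mathcal M)\ls\hat u_m,\qquad\mbox{so}\quad\E f_m\ls u_m .
\end{equation}

\smallskip\noindent\textit{Step 2: the mean.}
Continue the concatenated list with fresh tours. Then $\sum_ac_a\E f_{n-a}$ is the probability that $\Gamma$ holds and the last epoch up to $n$ lies in $\Sigma+Z$. This event contains $\Gamma\cap\{\Sigma\ls n<\max Z\}$. The number of good blocks is binomial with mean at least $4j/\eta$, so $\P(\Gamma^c)\ls\eta$ by Chebyshev's inequality. By Markov's inequality and (\ref{window2}),
$$
\P(\Sigma>n)\ls\frac{20rt}{n}\ls\eta,\qquad\P(\max Z\ls n)\ls\frac{2n}{\mu k'}\ls\eta .
$$
Therefore
\begin{equation}\label{bias}
\sum_{a\gs0}c_a(u_{n-a}-\E f_{n-a})\ls3\eta .
\end{equation}

\smallskip\noindent\textit{Step 3: the variance.}
Let $B=(B_0,\dots,B_r)$. For $y\in[0,1]$, obtain $B'$ by keeping each coordinate with probability $y$, independently, and replacing it by a fresh copy otherwise. Put $\Phi(y)=\E f_m(B)f_m(B')$. By the Hoeffding decomposition \cite{ES},
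$$
\Phi(y)=\sum_{I\subset\{0,\dots,r\}}y^{|I|}\,\E f_{m,I}^2,
$$
where $f_{m,I}$ are the orthogonal components of $f_m$. Two independent choices of copies agree in each coordinate with probability $1/G$, so $\E F_m^2=\Phi(1/G)$. Since $1/G\ls x$,
\begin{equation}\label{var}
\mathrm{Var}\,F_m=\Phi(1/G)-\Phi(0)\ls\frac{\Phi(x)}{Gx}.
\end{equation}

Take $y=x$, and let $\Sigma',\Gamma'$ refer to $B'$. For every integer $s$,
\begin{equation}\label{cond}
\E(1_{\Gamma'}u_{s-\Sigma'}\mid B)\ls\frac6\mu+\binom rjx^j\ls\frac7\mu .
\end{equation}
Indeed, if some fresh block is good, we condition on everything except the length of the first such block and apply (\ref{spread}). Otherwise $\Gamma'$ requires that at least $j$ blocks were kept. In the same way $\E1_\Gamma u_{m-\Sigma}\ls6/\mu$.

Now integrate over the coordinate $0$. If it is replaced, the conditional probability that $m-\Sigma\in Z$ and $m-\Sigma'\in Z'$ is at most $u_{m-\Sigma}u_{m-\Sigma'}$. If it is kept, this probability is at most $u_{m-\Sigma}u_{\Sigma-\Sigma'}+u_{m-\Sigma'}u_{\Sigma'-\Sigma}$. Apply (\ref{cond}) with $s=m$ and $s=\Sigma$, and use the symmetry of $(B,B')$. This gives $\Phi(x)\ls84/\mu^2$. By (\ref{var}), $\E|F_m-\E f_m|\ls\eta/\mu$.

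\smallskip
Finally, (\ref{RB}) and Jensen's inequality give
$$
\E\min\{\hat u_m,\mu^{-1}\}\gs\E\min\{F_m,\mu^{-1}\}\gs\min\{u_m,\mu^{-1}\}-(u_m-\E f_m)-\frac\eta\mu .
$$
Inserting this in (\ref{ED}) and using (\ref{bias}) yields $\E D_N(n)\ls d(n)+4\eta$.
\end{proof}

\subsection{Two tests}

Put $\zeta_0=2^{-9}\va^2$ and $\zeta=2^{-13}\delta\zeta_0$. Let $h_*$ be the smallest real $h$ with $\E(\tau\wedge h)\gs(1-3\va/4)\mu$; note that $h_*\gs3/4$. Let $\gamma_*$ be the minimum of $|1-\varphi|$ on $[\zeta_0/h_*,\pi]$, and let $\theta_*$ be a point where it is attained. These quantities are not random. The next lemma says that it is enough to bound $\gamma_*$ from below.

\begin{lema}\label{fourier}
$t_b(\va)\ls M_0\ell\mu/\gamma_*$.
\end{lema}

\begin{proof}
We may assume $\gamma_*>0$. Put $\eta=\va/16$, $H=\lceil h_*/\eta\rceil$, $k=\lceil4/\gamma_*\rceil$ and $j=1+\lceil\log_2(\mu/\eta)\rceil$. Let $\kappa$ be a sum of $j$ independent uniform variables on $\{0,\dots,k-1\}$, independent of the tours. Put $v_m=\P(S_l=m\mbox{ for some }l\gs\kappa)$. Then $v_m\ls u_m$, and $v$ is the convolution of $u$ with the law of $S_\kappa$. Let $\chi$ be the uniform law on $\{0,\dots,H-1\}$. By (\ref{window}),
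$$
\mu(\chi*v)_m\ls\frac{1+\eta}{1-3\va/4}.
$$
The generating function of $v-\chi*v$ is
$$
\psi(z)^j\,\frac{1-\chi(z)}{1-b(z)}=\psi(z)^j\,\frac{1-\chi(z)}{1-z}\,\frac1{c(z)},\qquad\psi(z)=\frac1k\sum_{l<k}b(z)^l .
$$
For $|\theta|\ls\zeta_0/h_*$ we have $\mathrm{Re}\,c(e^{i\theta})\gs(\frac{13}{16}\cos\zeta_0-\frac3{16})\mu\gs\mu/2$. So $c$ has no zero in the closed unit disc, and we may bound the coefficients by the mean modulus on the unit circle.

On the arc $|\theta|\ls\zeta_0/h_*$ the modulus is at most $H/\mu$, and the arc contributes at most $\eta/\mu$. Off the arc, $|\psi|\ls2/(k\gamma_*)\ls1/2$. The coefficients of $\psi$ are probabilities bounded by $1/k$, so the mean of $|\psi|^2$ is at most $1/k$. The rest of the circle therefore contributes at most $2^{3-j}/(k\gamma_*)\ls\eta/\mu$. Hence $\mu v_m\ls(1+3\eta)/(1-3\va/4)$ for all $m$.

For $n\gs jk\mu/\eta$ we have $\sum_ac_av_{n-a}=\P(S_\kappa\ls n)\gs1-\eta$. By (\ref{dn}),
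$$
1-d(n)\gs\frac{(1-\eta)(1-3\va/4)}{1+3\eta}\gs1-\va .
$$
Since $k\ls6/\gamma_*$ and $j\ls M\ell$, the lemma follows.
\end{proof}

Put $h_k=\zeta k\mu$. The \emph{mass test} at level $k$ is passed if
$$
\sum_{i\ls k}\tau_i\wedge h_k\gs(1-5\va/8)k\mu .
$$
It uses the known mean to check that unseen long tours carry little stationary mass.

\begin{lema}\label{mass}
For each integer $k_0\gs1$ there is an event $\mathcal E$ of probability at least $1-\delta/8$ on which the following holds for all $k\in\{k_0,2k_0,4k_0,\dots\}$. If the mass test at level $k$ is passed, then $h_k\gs h_*$. If $h_k\gs t_b(\va/2)+1$, then it is passed.
\end{lema}

\begin{proof}
Let $\mathcal E$ be the event that for all these $k$ the sum differs from its mean by at most $\va k\mu/8$. On $\mathcal E$ both claims hold, the second by (\ref{trunc}). Since $\sum_k(\tau\wedge h_k)^2/h_k\ls4\tau$, Chebyshev's inequality gives
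$$
\P(\mathcal E^c)\ls\frac{64}{\va^2}\sum_k\frac{\E(\tau\wedge h_k)^2}{k\mu^2}\ls\frac{256\zeta}{\va^2}\ls\frac\delta8 .
$$
\end{proof}

Split the first $mk$ tours into $m$ consecutive batches of $k$ tours. A batch \emph{turns} at $\theta$ if $\Delta_k(\theta)\gs1/2$, where $\Delta_k$ is computed from the partial sums of that batch. By (\ref{ex1}),
\begin{equation}\label{turn}
\P(\mbox{a given batch turns at }\theta)\ls8k|1-\varphi(\theta)| .
\end{equation}
The \emph{rotation test} $(k,m,\theta_1)$ is passed if at every $\theta\in[\theta_1,\pi]$ at least $m/2$ batches turn.

\begin{lema}\label{rotation}
If $0<\theta_1\ls1$ and $k|1-\varphi|\gs2^{10}$ on $[\theta_1,\pi]$, then the rotation test $(k,m,\theta_1)$ fails with probability at most $2^{18}\mu e^{-m/32}$.
\end{lema}

\begin{proof}
Call a batch \emph{still} at $\theta$ if $\Delta_k(\theta)<1$, and let $p(\theta)$ be the probability of this. By (\ref{ex1}), $p\ls2^{-8}$ on $[\theta_1,\pi]$. A still batch has $|\sum_{l=1}^ke^{i\theta S_l}|\gs k/2$. The $S_l$ are distinct, so Parseval's identity gives $\int_{-\pi}^\pi p\ls8\pi/k$. Let $\Xi$ be the set of $\theta\in[\theta_1,\pi]$ at which at least $m/4$ batches are still. Its Lebesgue measure satisfies
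$$
\E|\Xi|\ls2^m\int_{\theta_1}^\pi p^{\lceil m/4\rceil}\ls2^{8-m}\,\frac{8\pi}k .
$$
Call a batch \emph{long} if its tours sum to more than $8k\mu$. This has probability at most $1/8$. By Hoeffding's inequality at most $m/4$ batches are long, except with probability $e^{-m/32}$.

Suppose this holds and the test fails at $\theta$. Then at least $m/4$ batches are not long and do not turn at $\theta$. They are still at every point within $1/(16k\mu)$ of $\theta$, so $|\Xi|\gs1/(16k\mu)$. By Markov's inequality this has probability at most $2^{17-m}\mu$.
\end{proof}

\subsection{The mixing time}

\begin{proof}[Proof of Theorem \ref{stop}]
Let $m=\lceil32\log(2^{20}\mu/\delta)\rceil$, so $m\ls M\ell$. For $k=1,2,4,\dots$ perform, at time $S_{mk}$, the mass test at level $k$ and the rotation test $(k,m,\zeta_0/h_k)$. Let $\hat k$ be the first $k$ for which both are passed, and put
$$
\hat t=\max\{S_{m\hat k},\ \lceil128M_0\ell\mu\hat k/\delta\rceil\},
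$$
with $\hat t=\infty$ if there is no such $k$. This is a stopping time. Let $\mathcal E$ be the event of Lemma \ref{mass} with $k_0=1$.

On $\mathcal E$, if both tests are passed at $k$, then $\theta_*\in[\zeta_0/h_k,\pi]$, so at least half of the batches turn at $\theta_*$. By (\ref{turn}) and Markov's inequality the latter event has probability at most $16k\gamma_*$. The sum of these bounds over the powers of two with $k\gamma_*\ls\delta/128$ is at most $\delta/4$. By Lemma \ref{fourier}, $\hat t\gs t_b(\va)$ on $\mathcal E$, outside an event of probability $\delta/4$.

Now suppose $t=t_b(\va/2)<\infty$, and let $k$ be the first power of two with $h_k\gs2t$. Then $k\mu\ls4t/\zeta$, and on $\mathcal E$ the mass test at level $k$ is passed. For $\theta\in[\zeta_0/h_k,\pi]$, (\ref{ex3}) gives
$$
|1-\varphi(\theta)|^{-1}\ls3\zeta k+3\zeta k/\zeta_0\ls2^{-10}k .
$$
By Lemma \ref{rotation} the rotation test fails with probability at most $\delta/4$. Also $\P(S_{mk}>4mk\mu/\delta)\ls\delta/4$. Outside these events $\hat k\ls k$ and $\hat t\ls M\ell t$. The exceptional probabilities sum to less than $\delta$.
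\end{proof}

\begin{proof}[Proof of Theorem \ref{trade}]
We construct two bounds, each of which is smaller than $t_b(\va)$ with probability at most $\delta/2$, and we take their minimum.

\smallskip\noindent\textit{Short runs.}
If the mass test at level $N$ fails, put $\hat t_1=\infty$. Otherwise put
$$
\Delta=\min_{\zeta_0/h_N\ls\theta\ls\pi}\Delta_N(\theta),\qquad\hat t_1=\frac{8M_0\ell N\mu}{\delta\Delta^2}.
$$
By (\ref{ex1}), $\Delta_N(\theta_*)^2\ls8N\gamma_*/\delta$ with probability at least $1-\delta/4$. On the event $\mathcal E$ with $k_0=N$, passing the mass test implies $\Delta\ls\Delta_N(\theta_*)$. So Lemma \ref{fourier} gives $\P(\hat t_1<t_b(\va))\ls\delta/2$.

If $J\gs2/\zeta$, the mass test is passed on $\mathcal E$. Since $\zeta_0/h_N\gs2\pi/(N\mu)$, Proposition \ref{arith} shows that for $J\gs M$ we have $\Delta^{-1}\ls MJ\mu^{M/J}$ with probability at least $1-\delta/2$. As $N\mu=Jt$, the first assertion follows.

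\smallskip\noindent\textit{Long runs.}
For $i\gs1$ put
$$
m_i=\lceil32\va^{-2}\log(2^{i+1}/\delta)\rceil,\qquad N_i=\lfloor N/m_i\rfloor,\qquad n_i=\lfloor N\mu/(2^im_i)\rfloor .
$$
When $N_i,n_i\gs1$, compute $D_{N_i}(n_i)$ on $m_i$ disjoint groups of tours, and accept $n_i$ if the average is at most $3\va/4$. Let $\hat t_2$ be the smallest accepted value, or $\infty$ if there is none. If $d(n_i)>\va$, then by Theorem \ref{shuffle} and Hoeffding's inequality $n_i$ is accepted with probability at most $\delta2^{-i-1}$. Hence $\P(\hat t_2<t_b(\va))\ls\delta/2$.

Let $M_1$ be the constant of Theorem \ref{shuffle} for $\eta=\va/8$, and let $J/\ell$ be large. Put $j=\lceil4\ell/\log(J/\ell)\rceil$. Then $j\ls5\ell$ and $\mu^{1/j}\ls(J/\ell)^{1/4}$. Let $i$ be the largest index with $N\mu/(2^im_i)\gs2M_1jt$. Since $m_{i+1}\ls2m_i$,
$$
M_1jt\ls n_i\ls8M_1jt,\qquad2^im_i\gs\frac{J}{40M_1\ell}.
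$$
As $m_i\ls M2^i$, we get $2^i\gs(J/\ell)^{1/2}/M\gs2M_1\mu^{1/j}$ once $J/\ell$ is large enough. Also $N/m_i\gs4t/\mu\gs1$, so $N_i\mu\gs2^{i-1}n_i\gs M_1\mu^{1/j}n_i$. Theorem \ref{shuffle} now gives $\E D_{N_i}(n_i)\ls5\va/8$. By Hoeffding's inequality $n_i$ is accepted with probability at least $1-\delta$, which proves the second assertion.
\end{proof}

\subsection{The geometric rate}

Assume (\ref{tail}) and let $\gamma$ be the minimum of $|1-\varphi|$ on $[1/(4T),\pi]$. By convexity, for complex $\xi$ with $|\xi|\ls1/T$,
\begin{equation}\label{conv}
|c(e^\xi)-\mu|\ls c(e^{|\xi|})-\mu\ls|\xi|T\mu .
\end{equation}
In particular $\E\tau^2=\sum_a(2a+1)c_a\ls3T\mu$, and so $\mu\ls3T$. The first part of the next lemma uses the comparison with the unit circle from \cite{Bax,Bed}.

\begin{lema}\label{radius}
\begin{enumerate}
\item If $0<s\ls\min\{1/(4T),\gamma/(2\mu)\}$, then $r_*>e^s$ and $|\sum_n(u_n-\mu^{-1})z^n|\ls3/(s\mu)$ for $|z|=e^s$.
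\item If $\gamma\ls\mu/(96T)$, then $\log r_*\ls4\gamma/\mu$. Hence always $\gamma\gs\mu/(96\Theta)$.
\end{enumerate}
\end{lema}

\begin{proof}
The series equals $1/(1-b(z))-1/(\mu(1-z))$, whose singularity at $1$ is removable. Let $z=e^{s'+i\theta}$ with $0\ls s'\ls s$ and $|\theta|\ls\pi$. If $|\theta|\ls1/(4T)$, then $|c(z)|\gs\mu/2$ by (\ref{conv}). Otherwise
$$
|1-b(z)|\gs\gamma-(e^s-1)c(e^s)\gs\gamma-\tfrac32s\mu\gs\tfrac12s\mu .
$$
So there is no pole with $|z|\ls e^s$, and $|1-b(z)|\gs s\mu/2$ for $|z|=e^s$. This proves the first part.

For the second part let $\theta\in[1/(4T),\pi]$ satisfy $|1-\varphi(\theta)|=\gamma$. If $\gamma=0$, then $e^{i\theta}$ is a pole. Otherwise put $y=4\gamma/\mu\ls1/(24T)$. For $|\xi|=y$,
$$
|b(e^{i\theta+\xi})-1-\mu\xi|\ls\gamma+y\,\E(\tau|e^{i\theta\tau}-1|)+\big(b(e^y)-1-\mu y\big).
$$
The first term equals $\mu y/4$. Since $\E|e^{i\theta\tau}-1|^2\ls2\gamma$, the second is at most $y\sqrt{6T\mu\gamma}\ls\mu y/4$. By (\ref{conv}) the third is at most $3\mu Ty^2\ls\mu y/8$. Rouch\'e's theorem gives $\xi$ with $|\xi|<y$ and $b(e^{i\theta+\xi})=1$. As $y<\theta$, the point $e^{i\theta+\xi}$ differs from $1$, so it is a pole.
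\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $\hat\mu=(2S_N+24T/\delta)/N$. If $N\mu\ls24T/\delta$, then $\hat\mu\gs\mu$. Otherwise Chebyshev's inequality gives $\mu\ls\hat\mu\ls4\mu$ with probability at least $1-\delta/2$.

Choose $m_0=m_0(\delta)$ with $\sum_{m\gs m_0}e^{-m/8}\ls\delta/2$. For each $m$ with $m_0\ls m\ls N$ perform the rotation test $(k,m,1/(4T))$ with $k=\lfloor N/m\rfloor$. Let $\hat k$ be the smallest $k$ among the tests passed, or $\infty$ if none is passed. Put
$$
\hat\Theta=\max\{4T,\ 64\hat k\hat\mu\}.
$$
If $k\gamma<1/32$, then by (\ref{turn}) a batch turns at a fixed minimizer of $|1-\varphi|$ with probability at most $1/4$. That test is therefore passed with probability at most $e^{-m/8}$. So with probability at least $1-\delta$ we have $\hat\mu\gs\mu$, and either $\hat k=\infty$ or $\hat k\gamma\gs1/32$. Lemma \ref{radius} with $s=1/\hat\Theta$ gives the first assertion.

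For the second put $k_0=\lceil2^{17}\Theta/\mu\rceil$ and $m=\lfloor N/k_0\rfloor$. If $M$ is large, then $m\gs m_0$, $2^{18}\mu e^{-m/32}\ls\delta/2$ and $N\mu>24T/\delta$. The corresponding $k$ lies in $[k_0,2k_0]$, and $k\gamma\gs2^{10}$ by Lemma \ref{radius}. By Lemma \ref{rotation}, with probability at least $1-\delta$ we have $\hat k\ls2k_0$ and $\hat\mu\ls4\mu$. Then $\hat\Theta\ls512(2^{17}\Theta+\mu)\ls2^{27}\Theta$.
\end{proof}

\section{Comparing with the previous bounds}\label{s5}

The bounds of \cite{MT,Bax,Bed} hold with certainty and use no observations, at the price of a possible loss of order $\mu^2$. Theorems \ref{trade} and \ref{lower} show how observations reduce the loss. For $J\ls\ell/\log(e\ell)$ we have $\ell J^3\ls\ell^4\ls e^4\mu^{4/J}$. For $J\gs\ell^2$ we have $\log(J/\ell)\gs\frac12\log J$. So for $\mu$ and $t$ as in Theorem \ref{lower}, the best ratio $\hat t/t$ that an honest bound can guarantee is, up to constants,
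$$
\begin{array}{ll}
\mbox{between }\mu^{1/(MJ)}\mbox{ and }\mu^{M/J}&\quad\mbox{if }M\ls J\ls\ell/\log(e\ell),\\[3pt]
1+\ell/\log J&\quad\mbox{if }J\gs M\ell^2 .
\end{array}
$$
Between these ranges the ratio is polynomial in $\ell$, and we do not know its exact order.

The mixing time and the geometric rate behave differently. To certify the rate within a constant factor, $J$ of order $\log\mu$ is necessary and sufficient. To certify the mixing time within a constant factor, $J$ must be a power of $\mu$, and every fixed power suffices.

The second construction in the proof below combines the birthday bound with the counting argument for walks on random generators; compare \cite{DH}.

\begin{proof}[Proof of Theorem \ref{lower}]
Write $p=\mu$ and identify $\mathbb Z_p$ with the integers $x$ such that $|x|<p/2$. Let $0<q\ls1/288$. For a symmetric law $\omega$ on $\mathbb Z_p$, define the tour law $b^\omega$ as follows. With probability $1-q$ the tour equals $p$. With probability $q$ it is \emph{irregular} and equals $p+X$, where $X$ has law $\omega$. All these laws have mean $p$, are supported in $(p/2,3p/2)$, and satisfy (\ref{tail}) with $T=3p$. Let $b$ be the one with uniform $\omega$.

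\smallskip\noindent\textit{Step 1: $b$ mixes in time of order $p/q$.}
Two age chains with arbitrary initial states have first epochs less than $3p/2$ apart. We couple them in rounds. If the gap between their current epochs exceeds $p/2$, the earlier one makes one tour alone. With probability at least $1-q$ the gap falls below $p/2$; otherwise the round ends. Once the gap is below $p/2$, both make regular tours together until a simultaneous irregular tour. Its two end points are uniform on intervals that overlap by more than half, so we can make them equal with probability at least $1/2$. This ends the round.

After a failed round the gap is again less than $3p/2$. Each round succeeds with conditional probability at least $1/4$ and has conditional mean duration at most $3p/q$. So the chains meet in mean time at most $14p/q$. By Markov's inequality and iteration,
$$
|u_n-\mu^{-1}|\ls d(n)\ls2^{-\lfloor nq/(29p)\rfloor}.
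$$
Hence $t_b(\va/2)$ and $\Theta$ are at most $M_2p/q$ for some $M_2\gs1$. Choose $q=M_2p/t$, which is allowed when $t\gs288M_2p$.

\smallskip\noindent\textit{Step 2: reduction.}
Put $g=\lceil8Nq\rceil\ls9M_2J$. The set of irregular tours has the same law for every $\omega$, and with probability at least $7/8$ it contains at most $g$ of the first $N$ tours. Call a random symmetric law $\omega$ \emph{hidden} if $g$ conditionally independent draws from it are within distance $1/8$ of $g$ independent uniform draws. In that case $N$ tours from $b^\omega$ are within distance $1/4$ of $N$ tours from $b$. So an event of probability at least $3/4$ under every realization of $b^\omega$ has probability at least $1/2$ under $b$.

\smallskip\noindent\textit{Step 3: a hidden frequency.}
Let $H=\max\{1,\lfloor(p/8)^{1/g}\rfloor\}$, so $H\gs p^{1/g}/16$. Consider the Fej\'er kernel
$$
F(x)=\sum_{|h|<H}(1-|h|/H)e^{2\pi ihx/p}\gs0 .
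$$
Let $\omega(x)=F(ax)/p$, where $a$ is uniform on $\{1,\dots,p-1\}$. The coefficients of $F$ are nonnegative and its constant term is $1$. Hence $\frac1p\sum_{a\in\mathbb Z_p}\prod_{i\ls g}F(ax_i)\gs1$ for all $x_1,\dots,x_g$. After removing the term $a=0$, we see that the density of $g$ draws with respect to the uniform law is at least $1-H^g/p$. If $H=1$, then $\omega$ is uniform. In both cases $\omega$ is hidden.

At $\theta=2\pi a/p$ the law $b^\omega$ has $1-\varphi(\theta)=q/H$, and $|1-e^{i\theta}|\gs4/p$. By (\ref{ex2}),
$$
1-2d(n)\ls\frac qH\Big(\frac{2n}p+\frac54\Big)<\frac12\qquad\mbox{for }n\ls\frac{pH}{5q}.
$$
Thus $t_{b^\omega}(\va)>pH/(5q)$. Also $\gamma\ls q/H\ls\mu/(96T)$, so Lemma \ref{radius} gives $1/\log r_*\gs pH/(4q)$. By Step 2 this proves the second assertion and the first term of the maximum in the first assertion. The same computation with $H=1$ shows that $t_b(\va)$ and $\Theta$ are at least $t/M$.

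\smallskip\noindent\textit{Step 4: a hidden small support.}
We may assume $p\gs7$, since otherwise Step 3 suffices. Let $s=4g^2$, let $x_1,\dots,x_s$ be independent and uniform, and put $\omega=\frac1{2s}\sum_i(\delta_{x_i}+\delta_{-x_i})$. Draws that use distinct indices are independent and uniform. An index is repeated with probability at most $g^2/(2s)=1/8$, so $\omega$ is hidden.

Let $r=\lfloor\log(p/6)/\log(2s+1)\rfloor$ and $n\ls p(r+1)/(6q)$. At most $2n/p$ tours are completed by time $n$. With probability at least $2/3$, at most $r$ of them are irregular. In that case $n-A_n$ lies in a fixed set of at most $(2s+1)^r\ls p/6$ residues modulo $p$. The invariant law of the age gives each residue mass at most $2/p$. Hence $d(n)\gs1/3$ and
$$
t_{b^\omega}(\va)>\frac{p(r+1)}{6q}\gs\frac{t\ell}{M\log(2J)}.
$$
By Step 2 this completes the proof of the first assertion.

\smallskip\noindent\textit{Step 5: stopping times.}
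Take $N=\lceil t\ell/\mu\rceil$ and replace $\hat t$ by $\infty$ on $\{\hat t>S_N\}$. The result is a function of $N$ tours which is honest with $\delta=1/4$. Here $\ell\ls J\ls2\ell$, and $S_N\gs t\ell/2$ under $b$. So the third assertion follows from the first.
\end{proof}

\section{Applications to the geometric ergodicity}\label{s6}

It remains to pass from the tours of the split chain to the chain itself.

\begin{proof}[Proof of Proposition \ref{transfer}]
Let $P_0=P-\bar b1_C\otimes\nu$, so that $\P_x(\tau>m)=P_0^m(x,\mathcal S)$ and $c_a=\nu P_0^a(\mathcal S)$. Iterate the identity $\pi=\pi P_0+\bar b\pi(C)\nu$ and use Harris recurrence. This gives $\mu=1/(\bar b\pi(C))$ and the first formula below. Splitting at the last epoch gives the second:
$$
\pi=\frac1\mu\sum_{a\gs0}\nu P_0^a,\qquad\nu P^n=\sum_{a\gs0}u_{n-a}\,\nu P_0^a .
$$
Hence $\|\nu P^n-\pi\|\ls d(n)$ and $\P_\pi(\tau>m)=\sum_{a\gs m}c_a/\mu$. Together with (\ref{trunc}) this proves the first inequality.

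Let $I$ be the set of $a<m$ with $u_{n+m-a}<\mu^{-1}$, and put
$$
f(x)=\sum_{a\in I}\bar bP^{m-a-1}(x,C)\,c_a .
$$
This is the probability, starting from $x$, that there is an epoch in $[1,m]$ and the last one lies in $m-I$. So $0\ls f\ls1$. Since $u_{l+1}=\bar b\,\nu P^l(C)$,
$$
d(n+m)\ls\sum_{a\gs m}\frac{c_a}\mu+\sum_{a\in I}c_a(\mu^{-1}-u_{n+m-a})=\P_\pi(\tau>m)+\pi(f)-\nu P^n(f).
$$
This proves the second inequality.
\end{proof}

Theorem \ref{chain1} follows at once from Proposition \ref{transfer} and Theorems \ref{stop} and \ref{trade}.

\begin{proof}[Proof of Theorem \ref{chain2}]
By (\ref{bax}) and $\mu\gs1/\bar b$ we have $c(R)/\mu\ls\bar b(L-1)/(R-1)$. Since $T\log R\gs1$, Jensen's inequality gives
$$
c(e^{1/T})/\mu\ls(c(R)/\mu)^{1/(T\log R)}\ls2,
$$
which is (\ref{tail}). Consider the event in the first part of Theorem \ref{rate}. We may assume $\hat\Theta<\infty$. Then $e^{1/\hat\Theta}\ls\min\{R,r_*\}$, so $\rho_V\ls e^{-1/\hat\Theta}$ by (\ref{bax}). Cauchy's estimate gives
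$$
|u_m-\mu^{-1}|\ls3\hat\Theta\mu^{-1}e^{-m/\hat\Theta}
$$
for $m\gs0$, and this is trivial for $m<0$. By (\ref{dn}) and (\ref{conv}), $d(n)\ls4\hat\Theta e^{-n/\hat\Theta}$, and Proposition \ref{transfer} applies. Finally $\Theta\ls\Theta_V$ by (\ref{bax}), so the last claim follows from the second part of Theorem \ref{rate}.
\end{proof}

\section*{Appendix A}
\renewcommand{\thetheo}{A.\arabic{theo}}
\setcounter{theo}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We prove the estimate used for short runs. It says that the epochs of a chain which has mixed several times have no accurate common period.

\begin{pros}\label{arith}
Let $t\gs1$, $d(t)\ls1/8$ and $J=N\mu/t\gs M$. With probability at least $1-\delta/2$,
$$
\Delta_N(\theta)\gs\frac1{MJ\mu^{M/J}}\qquad\mbox{for all }\ \frac{2\pi}{N\mu}\ls\theta\ls\pi .
$$
\end{pros}

\begin{proof}
Let $\langle y\rangle$ be the distance from $y$ to the nearest integer, so that $|e^{2\pi iy}-1|\gs4\langle y\rangle$. Put
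$$
g=\lceil10^{-4}J\rceil,\qquad Q=\lceil8\mu^{2/g}\rceil,\qquad\beta=\frac\delta{144JQ^2},\qquad s=\frac{4Jt}\delta .
$$
It suffices to show that with probability at least $1-\delta/2$ no $x\in[1/(N\mu),1/2]$ satisfies
\begin{equation}\label{bohr}
\langle xS_l\rangle\ls\beta\qquad\mbox{for all }l\ls N .
\end{equation}
We have $\P(S_N>s)\ls\delta/4$. All other exceptional events below have probabilities that tend to $0$ as $J\to\infty$, uniformly in $b$ and $t$.

From the last $\lfloor N/2\rfloor$ tours form at least $J/80-1$ consecutive blocks as in Lemma \ref{block}. The length of each block is a difference of two of $S_0,\dots,S_N$. Let $\Gamma$ be the event that at least $g$ blocks are good. By Chebyshev's inequality $\P(\Gamma^c)\to0$.

\smallskip\noindent\textit{Step 1: frequencies near rationals.}
For $r\gs2$, apply (\ref{ex3}) at $\theta=2\pi\lfloor r/2\rfloor/r$. It gives $\P(r\nmid\tau)\gs\mu/(16t)$, so $r$ divides all $N$ tours with probability at most $e^{-J/16}$. Also, $r$ divides the length of a good block with conditional probability at most $4/r$. Hence
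$$
\P\big(\Gamma,\ \gcd(\tau_1,\dots,\tau_N)>1\big)\ls15e^{-J/16}+\sum_{r>16}(4/r)^g\to0 .
$$
Suppose that the greatest common divisor is $1$, that $S_N\ls s$, and that some $x\in[1/(N\mu),1/2]$ satisfies (\ref{bohr}). If $|rx-a|\ls1/(2s)$ for integers $a$ and $1\ls r\ls Q$, then $\langle aS_l/r\rangle\ls\beta+1/(2r)<1/r$ for all $l\ls N$. So every $aS_l/r$ is an integer, and then $a/r$ is an integer. This contradicts $\langle x\rangle\gs1/(N\mu)>1/(2s)$.

Therefore $\langle rx\rangle>1/(2s)$ for $1\ls r\ls Q$. Define
\begin{align*}
\Omega&=\{x'\in\mathbb R/\mathbb Z:\ \langle rx'\rangle\gs1/(4s)\mbox{ for }1\ls r\ls Q\},\\
\Xi&=\{x'\in\Omega:\ \langle x'S_l\rangle\ls2\beta\mbox{ for }l\ls N\}.
\end{align*}
Every point within $\beta/s$ of $x$ lies in $\Xi$, so $|\Xi|\gs\beta/s$. It remains to show that this is unlikely.

\smallskip\noindent\textit{Step 2: the other frequencies.}
Fix $x\in\Omega$. We claim that at most $4t/Q$ integers $w\in[1,4t)$ satisfy $\langle xw\rangle\ls4\beta$. If $\langle rx\rangle>8\beta$ for all $1\ls r\ls Q$, then these integers and $0$ are more than $Q$ apart, and the claim holds.

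Otherwise $y=\langle rx\rangle\in[1/(4s),8\beta]$ for some $r\ls Q$, and each such $w$ has $\langle yw\rangle\ls4Q\beta$. The points $yw$ have at most $4ty+2$ different nearest integers. Each integer is within $4Q\beta$ of at most $8Q\beta/y+1\ls16Q\beta/y$ multiples of $y$. So the number of such $w$ is at most
$$
64Q\beta(t+2s)\ls576Q\beta Jt/\delta=4t/Q,
$$
and the claim holds again.

Thus a good block has $\langle xW\rangle\ls4\beta$ with conditional probability at most $4/Q$. The first $\lceil N/2\rceil$ tours are independent of the blocks. By Parseval's identity, as in Lemma \ref{rotation}, the set of $x$ with $\langle xS_l\rangle\ls2\beta$ for all $l\ls\lceil N/2\rceil$ has measure at most $8/N$. Hence $\E(|\Xi|1_\Gamma)\ls(8/N)(4/Q)^g$. For $g\gs4$, Markov's inequality gives
$$
\P(\Gamma,\ |\Xi|\gs\beta/s)\ls MJ\mu\,(4/Q)^{g-2}\ls MJ\,2^{-g}\to0 .
$$
This completes the proof.
\end{proof}

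\section*{Appendix B}

For $k\gs2$ consider two tour laws with generating functions
$$
b^{(1)}(z)=\frac z2+\frac{z^k}2,\qquad b^{(2)}(z)=\frac z2+\frac{z+z^2+\dots+z^{2k-1}}{2(2k-1)} .
$$
Both have mean $\mu=(k+1)/2$, mass at least $1/2$ at $1$, and $b(e^{1/k})\ls e^2$. Both satisfy (\ref{tail}) with $T=3k$.

The first law is the nearly periodic example of \cite[Section 3.1]{Bax}, for which $r_*-1\ls(4\pi^2+o(1))k^{-3}$. Any bound based only on the common data must therefore allow a relaxation time of order $\mu^3$, for the second law as well.

For the second law,
$$
|1-\varphi(\theta)|\gs\frac12\Big(1-\frac{|\sin((2k-1)\theta/2)|}{(2k-1)\sin(\theta/2)}\Big).
$$
On $[1/(12k),\pi]$ the right side is bounded below by a positive absolute constant. By Lemma \ref{radius}, $\Theta$ is of order $\mu$. Theorem \ref{rate} certifies a relaxation time of this order from $O(\log\mu)$ tours.

\end{document}
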